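# A Sorting Proof that the Interventional Kullback-Leibler Divergence Identifies Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model can reproduce an observational distribution exactly and still have arrows that point the wrong way. The Interventional Kullback-Leibler (IKL) divergence of Wildberger, Guo, Bhattacharyya and Schölkopf uses data from several environments to expose such errors. Their main theorem states that the divergence vanishes only at the true model, provided suitable directed paths link the intervention targets to the edges of the estimated graph.

We give a short proof of this theorem. We sort the estimated graph topologically, break ties by the true causal order, and stop at the first descent. This selects a flipped edge for which only the last arrow of the given path matters, so a contradiction can be read off from three vertices. The same argument leads to the exact condition on the targets under which the theorem holds.

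## 1 Introduction

Observational data generally determine a causal graph only up to Markov equivalence. Interventions reveal more, because a causal mechanism stays fixed unless it is targeted, while a conditional taken in the wrong direction usually changes. Wildberger et al. (2023) turned this asymmetry into a divergence between a true model $\mathscr P$, observed in environments $\mathcal E$, and an estimate $\mathscr Q$. They proved that

$$D_{\mathrm{IKL}}(\mathscr P_{\mathcal E}\Vert\mathscr Q)=0\iff\mathscr P=\mathscr Q$$

under a condition that can be checked from the estimated graph and the targets.

The difficulty is that their condition supplies paths in the *estimated* graph, whereas faithfulness concerns paths in the *true* graph. The original proof starts from an arbitrary flipped edge and tries to transfer its path to the true graph. When this fails, it passes to another edge, another path and another conditioning set.

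Here we choose the flipped edge so that no path has to be transferred. Its endpoints are consecutive in a topological order of the estimate, and all estimated arrows into its tail are correct. Beyond that, the proof needs only the Markov property and the fact that a KL divergence is positive unless its arguments agree.

Section 2 fixes the setting. Section 3 reviews earlier arguments and states the results, and Section 4 records what the proof does and does not use. Appendix A contains the complete proofs. The contributions are:

- A sorting lemma that finds such an edge for any two distinct DAGs with the same skeleton.
- A proof of the theorem of Wildberger et al., under their hypotheses, that examines a single triple of vertices.
- As a by-product, a necessary and sufficient condition on the targets, matching the criterion of Choo et al. (2022) for hard interventions.

## 2 Problem Setting and Preliminaries

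The setting and the assumptions are those of Wildberger et al. (2023).

### 2.1 Causal Terminology

We identify the variables $X_1,\dots,X_d$ with the vertices $[d]=\{1,\dots,d\}$ of a directed acyclic graph (DAG) $G$, and write $\mathbf{PA}^G_v$ for the parents of $v$. A *topological order* lists every vertex after its parents. The *skeleton* is the underlying undirected graph.

A path between $u,v\notin\mathbf Z$ is *open* given $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and each of its colliders lies in $\mathbf Z$ or has a descendant there. If no path is open, $\mathbf Z$ *d-separates* $u$ and $v$. DAGs with the same d-separations are *Markov equivalent*.

All distributions have densities with respect to a fixed product measure. For each distribution we fix one version of each conditional. This choice matters only when an intervention leaves the observational support.

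**Definition 1 (Causal Graphical Model).** A distribution $P$ is *Markovian* for $G$ if $P(\mathbf X)=\prod_v P(X_v\mid\mathbf{PA}^G_v)$. It is *faithful* to $G$ if each of its conditional independences corresponds to a d-separation. A causal graphical model (CGM) is a pair $\mathscr P=(P,G_P)$ with both properties. Two CGMs are equal if their distributions and their graphs are equal.

We use two textbook facts (Lauritzen, 1996, Section 3.2.2). First, $P$ is Markovian for $G$ exactly when every d-separation in $G$ is a conditional independence of $P$. Second:

> **(S)** If $u$ precedes $v$ in a topological order of $G$ and is not a parent of $v$, then $\mathbf{PA}^G_v$ d-separates $u$ and $v$.

No set separates adjacent vertices, so (S) also shows that Markov equivalent DAGs have the same skeleton.

### 2.2 Multi-environment data

**Assumption 2 (Environments).** Each $e$ in a finite set $\mathcal E$ has a known target set $\mathcal I_e\subseteq[d]$ and a distribution

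$$P^e(\mathbf X)=\prod_{v\in\mathcal I_e}\tilde P^e(X_v\mid\mathbf{PA}^{G_P}_v)\prod_{v\notin\mathcal I_e}P(X_v\mid\mathbf{PA}^{G_P}_v).$$

One environment is observational, that is, it has $\mathcal I_e=\emptyset$.

For a DAG $G$ on $[d]$, the *augmented graph* $G^e$ has an additional vertex $0$, standing for the environment, with an arrow $0\to k$ for every $k\in\mathcal I_e$. Following Perry et al. (2022), Wildberger et al. (2023, Section 3.4) assume that faithfulness extends to this vertex.

**Assumption 3 (Faithfulness for environments).** If some path between $0$ and $v$ in $G_P^e$ is open given $\mathbf Z\subseteq[d]\setminus\{v\}$, then $P^e(X_v\mid\mathbf Z)$ and $P(X_v\mid\mathbf Z)$ differ with positive $P^e$-probability.

Both assumptions are in force for the identification results below.

## 3 Identification by the Interventional KL divergence

From now on $\mathscr P=(P,G_P)$ is the true CGM and $\mathscr Q=(Q,G_Q)$ is the estimated CGM. A parent set without a superscript always refers to the estimate: $\mathbf{PA}_v=\mathbf{PA}_v^{G_Q}\subseteq[d]$. After discussing earlier work, we recall the divergence and then state the sorting lemma and the theorem.

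### 3.1 Related Work

Wildberger et al. (2023) reduce their theorem to the case $P=Q$ through a decomposition of the KL divergence. They then apply a lemma, derived from Perry et al. (2022, Corollary 4.4), on changes transmitted along paths of $G_P$. If the path supplied by their hypothesis is not available in $G_P$, they take a shortest one, locate its first flipped edge, and use minimality to see that the initial segment is unblocked for the new conditioning set. Our proof needs neither the decomposition, nor the path lemma, nor this repair step. The two local patterns on which it ends already appear in the bivariate analysis of Perry et al. (2022, Proposition 4.1).

We know of no second published proof, but one can be assembled from the theory of equivalence classes. An edge $i\to j$ is *covered* if $\mathbf{PA}_j=\mathbf{PA}_i\cup\{i\}$. Using the v-structure criterion of Verma and Pearl (1990), Chickering (1995, Lemma 2) showed that two distinct Markov equivalent DAGs disagree on a covered edge. Hauser and Bühlmann (2012) and Yang et al. (2018) characterized equivalence under interventions. Choo et al. (2022, Theorem 9) showed that hard interventions determine a DAG within its class exactly when they separate the endpoints of every covered edge.

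Chickering's lemma is the closest precursor of our argument, and the idea of testing an extremal flipped edge against a third vertex comes from there. He makes two nested choices, first of the head and then of the tail, and uses them in further cases to exclude a third vertex lying between the two. In our choice the endpoints are consecutive, so those cases do not arise. We also need no characterization of equivalence classes. Exchanging neighbours in an order is itself a familiar device from permutation-based causal discovery (Solus et al., 2021).

### 3.2 The IKL divergence

Let $\pi_G(R)$ denote the *Markov projection* of $R$, the distribution that minimizes $D_{\mathrm{KL}}(R\Vert\cdot)$ among those Markovian for $G$. Directly from this definition, $D_{\mathrm{KL}}(R\Vert\pi_G(R))=0$ if and only if $R$ is Markovian for $G$.

**Definition 4 (Interventional KL divergence; Wildberger et al., 2023).**

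$$D_{\mathrm{IKL}}(\mathscr P_{\mathcal E}\Vert\mathscr Q)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\Bigg[\sum_{v\notin\mathcal I_e}\mathbb E_{P^e}\,D_{\mathrm{KL}}\big(P^e(X_v\mid\mathbf{PA}_v)\,\Vert\,Q(X_v\mid\mathbf{PA}_v)\big)+D_{\mathrm{KL}}\big(P^e\,\Vert\,\pi_{G_Q}(P^e)\big)\Bigg].$$

All terms are nonnegative. The divergence therefore vanishes exactly when, for every $e\in\mathcal E$,

$$P^e\text{ is Markovian for }G_Q,\quad\text{and}\quad P^e(X_v\mid\mathbf{PA}_v)=Q(X_v\mid\mathbf{PA}_v)\ \ P^e\text{-a.s. for all }v\notin\mathcal I_e.\tag{1}$$

### 3.3 Flipped edges and the identification theorem

The combinatorial part of the proof is the following lemma. It involves no probability and does not assume Markov equivalence.

**Lemma 5 (First descent).** *Let $G_P\ne G_Q$ be DAGs with the same skeleton. Then some topological order of $G_Q$ has consecutive entries $i,j$ such that*

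- *(a) $i\to j$ in $G_Q$ and $j\to i$ in $G_P$;*
- *(b) every parent of $i$ in $G_Q$ is a parent of $i$ in $G_P$.*

To state the theorem we need two more terms.

**Definition 6.** An *unblocked path from $e$ to $v$ given $\mathbf Z$* is a directed path $0\to k\to\dots\to v$ in $G_Q^e$ that avoids $\mathbf Z$, where $k=v$ is allowed. An edge of $G_Q$ is *unoriented* if it is reversed in some DAG that is Markov equivalent to $G_Q$ and consistent with any prior knowledge about $G_P$.

**Theorem 7 (Wildberger et al., 2023, Section 3.4).** *Suppose that for each unoriented edge $i\to j$ of $G_Q$, some $e\in\mathcal E$ satisfies one of the following:*

- *(i) $j\notin\mathcal I_e$, and there is an unblocked path from $e$ to $i$ given $\mathbf{PA}_j\setminus\{i\}$;*
- *(ii) $i\notin\mathcal I_e$, and there is an unblocked path from $e$ to $j$ given $\mathbf{PA}_i$.*

*Then $D_{\mathrm{IKL}}(\mathscr P_{\mathcal E}\Vert\mathscr Q)=0$ if and only if $\mathscr P=\mathscr Q$.*

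In particular, the conclusion holds when the condition is imposed on all edges.

*Proof sketch (complete proof in Appendix A.2).* If the divergence vanishes, then $P=Q$ and the skeletons agree. If the graphs differ, take $i,j$ from Lemma 5. The last arrow of the given path starts at a vertex $u$ that is a parent of exactly one of $i$ and $j$. According to the estimate, the parents of the other endpoint screen it off from $u$. In the true graph, the path through these three vertices is open. ∎

Only the vertex $u$ is taken from the path, and an edge that is not covered has such a vertex automatically. This gives the IKL counterpart of the criterion of Choo et al. (2022). Say that an edge is *split* if some $\mathcal I_e$ contains exactly one of its endpoints.

**Corollary 8.**

1. *The conclusion of Theorem 7 holds whenever every unoriented covered edge of $G_Q$ is split.*
2. *If some covered edge of $G_Q$ is not split, there is a CGM $\mathscr P\ne\mathscr Q$ such that $D_{\mathrm{IKL}}(\mathscr P_{\mathcal E}\Vert\mathscr Q)=0$ for all mechanism shifts on the given targets with $P^e\ll Q$.*

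The condition in part 1 is strictly weaker than that of Theorem 7. Take the complete DAG with order $1,2,3$ and the targets $\emptyset$ and $\{1,3\}$. The covered edges $1\to2$ and $2\to3$ are split, but the edge $1\to3$ satisfies neither (i) nor (ii).

**Example 9.** Let $P=Q$, let the targets be $\emptyset$ and $\mathcal I_e=\{3\}$, and let

$$G_P:\ 1\to2\to3\to4,\qquad\qquad G_Q:\ 1\leftarrow2\leftarrow3\to4.$$

Every edge of $G_Q$ satisfies (i). The flipped edge $2\to1$ is a poor place to start, because its path $0\to3\to2$ is not directed in $G_P^e$. The lexicographically first topological order of $G_Q$ is $3,2,1,4$, and its first descent selects the edge $3\to2$ instead. The collider $0\to3\leftarrow2$ in $G_P^e$ is open given $\mathbf{PA}_2=\{3\}$, so the term of $X_2$ in environment $e$ is positive.

## 4 Discussion

Once the flipped edge is chosen by sorting, the theorem becomes a statement about three vertices. This also shows which parts of the setting are needed.

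**How much faithfulness is used.** Assumption 3 is applied only to two-edge paths, which run from the environment through a target to an untargeted neighbour. The theorem therefore remains true if the effects of interventions cancel at greater distances. This restricted assumption is an analogue of orientation-faithfulness (Ramsey et al., 2006).

**Which terms are used.** Outside the observational environment, the proof uses only the terms of untargeted neighbours of targets. The other terms of those environments, including their projection terms, can be deleted from Definition 4 without affecting Theorem 7.

**Limits.** The sort refers to the unknown true graph, so it is a proof device and not a discovery algorithm. Like the original proof, ours shows that the divergence of a wrong model is positive without bounding it away from zero.

## Appendix A. Full proofs

### A.1 Proof of Lemma 5

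Number the vertices so that every arrow of $G_P$ goes from a smaller to a larger number, and take the lexicographically first topological order of $G_Q$. This list is not increasing, since otherwise the two graphs would orient their common skeleton in the same way. Let $i,j$ be the first consecutive entries with $i>j$.

There is an arrow $i\to j$ in $G_Q$, for otherwise exchanging $i$ and $j$ would give a lexicographically earlier topological order. As $i>j$, this arrow is reversed in $G_P$, which proves (a). The list increases up to $i$, so every parent of $i$ in $G_Q$ is smaller than $i$, which proves (b). ∎

### A.2 Proof of Theorem 7

If $\mathscr P=\mathscr Q$, then (1) holds by Assumption 2, so the divergence vanishes.

Conversely, assume (1) for every $e$. In the observational environment it says that $P$ factorizes over $G_Q$ with the conditionals of $Q$, so $P=Q$. This distribution is Markovian for and faithful to both graphs. Hence they have the same d-separations, and so the same skeleton.

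Suppose that $G_P\neq G_Q$, and take the order and the edge $i\to j$ from Lemma 5. The edge is reversed in $G_P$, so it is unoriented, and some $e$ satisfies (i) or (ii). Put the vertex $0$ at the front of the order, and let $u$ be the next-to-last vertex of the given path, possibly $u=0$. Then

$$u\notin\{i,j\},\quad\text{and in }G_Q^e\text{ the vertex }u\text{ is a parent of exactly one of }i,j.\tag{2}$$

Indeed, under (i) we have $u\to i$, and no vertex of the path other than $i$ is a parent of $j$. Under (ii) we have $u\to j$, and no vertex of the path is a parent of $i$, so in particular the path does not visit $i$. Both statements include the vertex $0$, because $j\notin\mathcal I_e$ in (i) and $i\notin\mathcal I_e$ in (ii).

Let $v\in\{i,j\}$ be the endpoint of which $u$ is not a parent. In the true graph $G_P^e$, the vertices $u$ and $v$ are joined by a path that is open given $\mathbf{PA}_v$:

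- If $v=j$, the path is $u\to i\leftarrow j$, and its collider $i$ lies in $\mathbf{PA}_j$. The arrow $u\to i$ has this direction by Lemma 5(b), or because $u=0$.
- If $v=i$, the path is $u - j\to i$. Whichever way its first edge points, $j$ is a non-collider outside $\mathbf{PA}_i$.

If $u=0$, then $v\notin\mathcal I_e$. So (1) and $P=Q$ give $P^e(X_v\mid\mathbf{PA}_v)=P(X_v\mid\mathbf{PA}_v)$ $P^e$-almost surely, contradicting Assumption 3.

If $u\ne0$, the open path lies in $G_P$. But $i$ and $j$ are consecutive, so by (2) the vertex $u$ precedes both. By (S), $\mathbf{PA}_v$ d-separates $u$ and $v$ in $G_Q$, and hence in $G_P$. This is again a contradiction.

Therefore $G_P=G_Q$, and $\mathscr P=\mathscr Q$. ∎

### A.3 Proof of Corollary 8

*Part 1.* Conditions (i) and (ii) entered Appendix A.2 only to provide $e$ and $u$ satisfying (2). If $i\to j$ is not covered, take any $e$ and any $u$ in the symmetric difference of $\mathbf{PA}_i$ and $\mathbf{PA}_j\setminus\{i\}$. If it is covered, take an environment $e$ that splits it, and $u=0$.

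*Part 2.* Let $i\to j$ be covered and not split, and obtain $G_P$ from $G_Q$ by reversing it. Reversing a covered edge yields a Markov equivalent DAG (Chickering, 1995, Lemma 1; this is our only use of that result). So $\mathscr P=(Q,G_P)$ is a CGM different from $\mathscr Q$, and every $P^e$ is Markovian for $G_Q$.

It remains to check the equalities in (1), for which the choice of versions is irrelevant because $P^e\ll Q$. They hold for $v\notin\{i,j\}$, since $v$ has the same parents in both graphs. If $i$ and $j$ are both targeted, nothing more is required. Otherwise neither is targeted. Put $\mathbf Z=\mathbf{PA}_i$, so that in $G_P$ the parents of $j$ are $\mathbf Z$ and those of $i$ are $\mathbf Z\cup\{j\}$. Then

$$P^e(X_i,X_j\mid\mathbf Z)=Q(X_j\mid\mathbf Z)\,Q(X_i\mid X_j,\mathbf Z)=Q(X_i,X_j\mid\mathbf Z).$$

Factoring both sides in the order $i,j$ gives the equalities for $v=i$ and $v=j$. ∎
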